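\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,mathtools,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}

\title{A two-coloring proof of the $\{1,2\}$-cost theorem for the\\ Complete Metric formulation of the Steiner Tree Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In this note, we revisit a theorem of Bernardelli, Vercesi, Gualandi, Mastrolilli, and Gambardella on their Complete Metric (CM) formulation of the Steiner Tree Problem. It says that every integer solution becomes the unique integer optimum when its own edges cost $1$ and all other edges cost $2$. We give a short proof. Color the tree red and blue so that every Steiner node has an outgoing arc of each color, and add up the cut constraints of the monochromatic subtrees. The argument never uses the integrality of the competing solution. It therefore also shows that the tree is the unique optimum of the linear relaxations of the CM and the bi-directed cut formulations.
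\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be the complete graph on $n$ nodes, with a cost $c_{ij}>0$ on each edge $\{i,j\}$, and let $T\subseteq V$ be a set of $t\geq 2$ \emph{terminals}. The other nodes are \emph{Steiner nodes}. The Steiner Tree Problem (STP) asks for a cheapest tree containing all the terminals. It is MaxSNP-hard already for costs in $\{1,2\}$~\cite{BP89}. Such costs are always metric, since $2\leq 1+1$.

Among the integer programming models of the STP (see~\cite{GM93}), a central one is the bi-directed cut (BCR) formulation~\cite{Edm67,Won84}. Choose a root $r\in T$, and let $A$ contain the two orientations of every edge. Write $\delta^-(W)$ and $\delta^+(W)$ for the arcs entering and leaving a node set $W$, and $y(F)\coloneqq\sum_{a\in F}y_a$ for $F\subseteq A$. Let $Q(n,t)$ be the set of all $y\in[0,1]^A$ that satisfy the \emph{cut constraints}
\begin{equation}\label{eq:cut}
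  y(\delta^-(W))\geq 1,\qquad W\subseteq V\setminus\{r\},\quad W\cap T\neq\emptyset .
\end{equation}
The cost of $y$ is $c^\intercal y\coloneqq\sum_{\{i,j\}\in E}c_{ij}(y_{ij}+y_{ji})$. Adding the inequalities $y_{ij}+y_{ji}\leq 1$ gives the polytope $P_{BCR}(n,t)$. The integrality gap of BCR is at least $6/5$~\cite{Vic20}. It was first bounded away from $2$ in~\cite{BGT24}, and an upper bound of $1.898$ is given in~\cite{PT26}.

To search for small instances with a large gap, Bernardelli et al.~\cite{Ber24} introduced the Complete Metric (CM) formulation, in which a Steiner node can be used only as a branching point. Their main theorem~\cite[Theorem~1]{Ber24} shows that none of its integer solutions is superfluous: each integer solution $x$ is the unique integer optimum for the metric cost $c_{ij}=2-(x_{ij}+x_{ji})$.

The proof in~\cite{Ber24} is the only one we know of. It compares $x$ with an optimal tree $x'$ and has two separate parts. If $x'$ has at least as many Steiner nodes as $x$, the edges are sorted into three classes and the equality case of a count is analyzed. If $x'$ has fewer, the edges meeting the omitted nodes are estimated by a degree sum, which is then corrected for the forest that those nodes induce.

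\paragraph{Main Contributions}
Our starting point is that $c$ is the sum of two $0$--$1$ costs, and that $x$ is visibly optimal for each of them. This has two consequences.
\begin{enumerate}
\item We prove the theorem of~\cite{Ber24} by adding up one cut constraint for each arc of $x$. There is no need to compare the Steiner nodes of two solutions, to estimate degree sums, or even to know that the competing solution is a tree.
\item The same proof gives uniqueness in all of $Q(n,t)$, fractional points included (Theorem~\ref{thm:main}).
\end{enumerate}
Both tools that we use are classical. Selecting a child edge at each Steiner node, so that the selected edges lead to terminals, is the idea behind the bound on the loss of a Steiner tree in~\cite{KZ97} and behind the witness trees of~\cite{Byr13}. Bounding the cost by a packing of directed cuts is the principle of dual ascent~\cite{Won84}, and summing over disjoint sets is the usual way to obtain Steiner partition inequalities (see~\cite{CR94}). What we add is to make two complementary selections at once, and to use the freedom in choosing them to obtain uniqueness. No external result is needed in the proofs.

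\paragraph{Outline}
Section~\ref{sec:cm} recalls the CM formulation and describes its integer points. Section~\ref{sec:proof} proves the theorem and comments on it. Section~\ref{sec:conclusion} states what remains open.

\section{The complete metric formulation}\label{sec:cm}

The polytope $P_{CM}(n,t)$ of~\cite{Ber24} consists of the points $x\in Q(n,t)$ such that
\begin{subequations}
\begin{align}
  x(\delta^-(r))&=0, \label{eq:root}\\
  x(\delta^-(v))&\leq 1, && v\in V\setminus\{r\},\label{eq:in}\\
  2x(\delta^-(v))&\leq x(\delta^+(v)), && v\in V\setminus T.\label{eq:branch}
\end{align}
\end{subequations}
Its set of integer points is $S_{CM}(n,t)\coloneqq P_{CM}(n,t)\cap\{0,1\}^A$. The original proof also relies on the fact that these points are trees (see~\cite[Lemmas~3 and~4]{Ber24}). We include the argument for completeness. An \emph{arborescence} is a tree containing $r$ whose arcs are directed away from $r$.

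\begin{lemma}\label{lemma:tree}
Let $x\in S_{CM}(n,t)$. Then $X\coloneqq\{a\in A : x_a=1\}$ is an arborescence that contains every terminal, and every Steiner node of $X$ has at least two outgoing arcs in $X$.
\end{lemma}

\begin{proof}
Take an arborescence $X_0\subseteq X$ spanning all the nodes reachable from $r$ in $X$, and let $H$ be the set of the other nodes of $V$. No arc of $X$ enters $H$, so $H$ contains no terminal by~\eqref{eq:cut}. By \eqref{eq:root} and \eqref{eq:in}, every arc of $X\setminus X_0$ has its head in $H$, and hence both ends in $H$. Summing \eqref{eq:branch} over $H$ gives $2|X\setminus X_0|\leq|X\setminus X_0|$, so $X=X_0$. Finally, a Steiner node of $X$ has one incoming arc, and so at least two outgoing arcs by \eqref{eq:branch}.
\end{proof}

\section{Optimality for \texorpdfstring{$\{1,2\}$}{\{1,2\}}-costs}\label{sec:proof}

\subsection{The two-coloring proof}

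The last sentence of the following statement is~\cite[Theorem~1]{Ber24}.

\begin{theorem}\label{thm:main}
Let $x\in S_{CM}(n,t)$, and consider the metric cost $c_{ij}=2-(x_{ij}+x_{ji})\in\{1,2\}$. Then $x$ is the unique minimizer of $c^\intercal y$ over $y\in Q(n,t)$. In particular, $x$ is the unique integer optimal solution of the CM formulation.
\end{theorem}

\begin{proof}
Let $X$ be the arborescence of Lemma~\ref{lemma:tree}. Its edges cost $1$ and all other edges cost $2$, so $c^\intercal x=|X|$. Split $X$ into a set $R$ of red arcs and a set $B$ of blue arcs so that
\begin{center}
\emph{every Steiner node of $X$ has an outgoing arc of each color.}
\end{center}
Let $A_R\subseteq A$ be the set of arcs whose underlying edge is \emph{not} red, and define $A_B$ likewise. An edge of the tree lacks one of the two colors, and any other edge lacks both. Hence, for every $y\in Q(n,t)$,
\[
  c^\intercal y=y(A_R)+y(A_B).
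\]

\emph{Optimality.} Deleting the blue arcs breaks $X$ into $|B|+1$ red subtrees, some of which may be single nodes. Each of them contains a terminal, because a directed red path can always be continued from a Steiner node. Add up the cut constraints \eqref{eq:cut} of the $|B|$ red subtrees that avoid $r$. No arc enters two of them, and every arc that enters one of them lies in $A_R$. Therefore
\begin{equation}\label{eq:half}
  y(A_R)\geq|B| .
\end{equation}
By symmetry $y(A_B)\geq|R|$, and so $c^\intercal y\geq|B|+|R|=c^\intercal x$.

\emph{Uniqueness.} Fix an arc $(u,w)\notin X$. If $w$ is a node of $X$, choose the coloring so that the path from $r$ to $w$ is red and the arc $(w,u)$, if it is in $X$, is blue. This is possible because at most one outgoing arc of each node is prescribed. Now, whether or not $w$ is a node of $X$, the arc $(u,w)$ lies in $A_R$ but enters none of the red subtrees that avoid $r$. So \eqref{eq:half} improves to $y(A_R)\geq|B|+y_{uw}$, and
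\[
  c^\intercal y\geq c^\intercal x+y_{uw}.
\]
Thus an optimal $y$ vanishes outside $X$, which gives $y\leq x$. Since $c^\intercal y=c^\intercal x$ and all costs are positive, $y=x$.
\end{proof}

\begin{example}
Let $V=\{1,\dots,6\}$, $T=\{1,2,3,4\}$, and $r=1$. Let $X$ consist of
\[
  R=\{(1,5),(5,6),(6,3)\},\qquad B=\{(5,2),(6,4)\}.
\]
The red subtrees that avoid the root are $\{2\}$ and $\{4\}$. The blue ones are $\{2,5\}$, $\{4,6\}$, and $\{3\}$. The sum of these five cut constraints proves $c^\intercal y\geq 5=c^\intercal x$.
\end{example}

\subsection{Fractional and integer competitors}

\begin{observation}\label{obs:lp}
Both $P_{CM}(n,t)$ and $P_{BCR}(n,t)$ contain $x$ and are contained in $Q(n,t)$. By Theorem~\ref{thm:main}, $x$ is the unique optimum of both linear relaxations for the cost $c$.
\end{observation}

\begin{observation}
If only integer competitors are of interest, there is also a short count. It refines the second part of the proof in~\cite{Ber24} by charging each edge to its end nearer the root, and it too needs only Lemma~\ref{lemma:tree}. Let $y\in S_{CM}(n,t)\setminus\{x\}$, and let $E_x$ and $E_y$ be the edge sets of the two trees. They differ, because the root determines the orientation. If $E_x\subsetneq E_y$, then $y$ costs more than $x$. Otherwise, suppose that $y$ omits exactly $k\geq 0$ nodes of $x$, so that $|E_y|\geq|E_x|-k$. Then $y$ misses at least $2k+1$ edges of $x$: two child edges of each omitted node, and an edge of $E_x\setminus E_y$ nearest to the root, whose upper end is not omitted. Hence
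\[
  c^\intercal y=2|E_y|-|E_x\cap E_y|\geq 2(|E_x|-k)-(|E_x|-2k-1)=c^\intercal x+1 .
\]
\end{observation}

\section{Conclusion and future works}\label{sec:conclusion}

Constraint~\eqref{eq:branch} gives each Steiner node two outgoing arcs, one for each color, and an edge outside the tree costs two units, one for each color. This match is what makes every integer CM solution optimal for its own $\{1,2\}$-cost, already in the linear relaxation.

Bernardelli et al.\ generate vertices of $P_{CM}(n,t)$ by solving the linear relaxation on $\{1,2\}$-cost instances, and they conjecture that every vertex is optimal for some such instance. Observation~\ref{obs:lp} confirms this for the integer vertices. We do not settle the case of fractional vertices. For those, giving cost $1$ to the support and cost $2$ to all other edges is known to fail~\cite{Ber24}, so a different choice of costs is needed.

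\end{document}
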